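# The Critical Utilization of Multiple-Ring Networks under Arbitrary Multiplexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ring has bounded delays at every utilization below one. We determine what remains of this guarantee when rings are joined in a tree through single gateways. The setting is the fluid model of Network Calculus, with leaky-bucket flows, arbitrary multiplexing, and strict rate-latency service curves with no upper limit on service.

For equal link rates and arbitrary routes that repeat no link, we prove that the critical utilization of the class of $d$-level networks is exactly $1/d$. Below this value every such network has an explicit delay bound, and above it some such network is unstable. For a backbone with peripheral rings, the threshold is therefore $1/2$. Under the same assumptions, we determine the critical utilization of each individual topology up to factors logarithmic in the number $N$ of rings. For the worst topologies, its order lies between $1/\sqrt N$ and $\sqrt{(\log N)/N}$.

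These unstable examples use routes with detours. If no route crosses a gateway twice, every equal-rate network is stable below utilization $1/(2\log_2 2N)$. With unequal rates, such routes can destabilize two-level networks at arbitrarily low utilization.

**Index Terms.** Network Calculus, multiple-ring networks, cyclic dependencies, arbitrary multiplexing, stability condition, delay bounds.

## I. Introduction

Real-time networks are often built from several rings connected by gateways. Amari and Mifdaoui [1] bound the delays of such networks by paying multiplexing only at convergence points (PMOC). Their bounds diverge well before the links are fully loaded. A designer then needs to know whether the analysis has failed or the network itself can fail.

For one ring, it is the analysis: the ring is stable at every utilization below one [4], [5]. The proofs follow backlogged periods backwards along the unique cycle. With several rings, the backward path branches at every gateway, and one burst can hold up traffic in many rings at once.

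The available conditions for this case either test one instance at a time or deteriorate with the number of hops (Section IV). We relate stability to the way the rings are connected.

- First, we show that a ring and all the rings below it can be reduced to a single server. This gives a stability condition with one term per level, and a closed-form delay bound, for arbitrary link rates (Theorem 1).
- Second, we show that this condition is sharp when rates and loads are specified level by level and routes are unrestricted (Theorem 2). With equal rates, the threshold for $d$ levels is $1/d$ (Corollary 1).
- Third, for equal rates and unrestricted routes, we locate the threshold of every topology up to logarithmic factors. It is governed by the largest $h$ such that the tree has $h$ disjoint branches of height $h$ (Theorem 3).
- Finally, we treat routes without detours. With equal rates, their threshold decreases at most logarithmically in the number of rings. With unequal rates, no positive utilization is safe for all networks (Theorem 4).

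Sections II and III give the background and the model, and Section IV reviews earlier methods. Section V treats networks of given depth, Section VI arbitrary trees of rings, and Section VII routes without detours. The longer proofs are in the appendices.

## II. Network Calculus Background

### A. Traffic Model

We use the standard framework of [2], [5]. Cumulative functions are nondecreasing, left-continuous and zero at time $0$. The source of flow $i$ emits at most $\sigma_i+\rho_i\tau$ data in any interval of length $\tau$.

Let $v$ be a sub-route of a flow, that is, a sequence of consecutive links of its route. We write $A_v$ for the flow's cumulative arrivals at the first link of $v$, and $D_v\le A_v$ for its cumulative departures from the last link. We say that $v$ is *flushed* over $[s,t]$ if $D_v(t)\ge A_v(s)$. It is then flushed over every larger interval. If consecutive sub-routes are flushed over successive intervals, their concatenation is flushed from the start of the first interval to the end of the last.

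### B. Node Model

Each link $j$ is an output port. During any backlogged period of length $\tau$, it serves at least $R^j[\tau-T^j]^+$ data in total. It may serve more, and may forward data instantly. Each flow is served in its own arrival order, and nothing else is assumed about multiplexing.

Given $t$, let $s\le t$ be the last time at which link $j$ is empty. Every one-link sub-route $v$ on $j$ is flushed over $[s,t]$, and

$$\sum_{v\text{ on }j}\big(D_v(t)-A_v(s)\big)\ \ge\ R^j(t-s)-R^jT^j. \tag{1}$$

### C. Stability

A network is *stable* if one finite constant bounds all delays in all admissible trajectories. A trajectory with unbounded backlog proves instability.

Call link $j$ *saturated* during an interval if its output rate is at least $R^j$ throughout that interval.

**Lemma 1 (Admissible Trajectories).** *Consider a causal trajectory in which each source emits at rate at most $\rho_i$, and data waits at a link only while that link is saturated. It is admissible for all $\sigma_i\ge0$ and $T^j\ge0$.*

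*Proof.* The arrival constraints hold, and a backlogged period of length $\tau$ has output at least $R^j\tau$. ∎

In our constructions, data waits during intervals $(a,b]$ and otherwise moves forward instantly. We call waiting data a *stock*. Each construction repeats one pattern at the scales $q^k$, $k\in\mathbb Z$, for some $q>1$. The patterns with $k<0$ have finite total duration, so the trajectory starts from an empty network at time $0$. If all bursts are positive, one can instead start at a small enough scale and inject its initial stock as bursts.

## III. System Model

As in [1], upper indices denote servers and lower indices denote flows.

- A topology $G$ is a union of $N$ link-disjoint unidirectional rings. Each node lies on at most two rings, and a node on two rings is a *gateway*. The graph with the rings as vertices and the gateways as edges is a tree. We allow rings with one link, since links that forward instantly can be inserted into any of our examples.
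- A flow follows a fixed *route*, which is any directed walk that repeats no link. It *crosses* a gateway when it changes ring there. A route is *direct* if it crosses no gateway twice.
- The load $r^j$ of link $j$ is the sum of the rates of its flows. The utilization is $\max_j r^j/R^j$.
- One ring is chosen as the root and has level $1$. The *height* of a ring is the number of rings on a longest descending path starting from it. The *depth* $d$ is the height of the root. The backbone topologies of [1] have $d=2$.
- The *branch* $P(C)$ consists of the links of ring $C$ and of all its descendants.
- Let $C$ be a non-root ring, and $g$ its gateway to its parent. The *first* and *last* links of $C$ start and end at $g$, respectively. The *feeder* $a(C)$ is the link of the parent that ends at $g$. On the root, any one link is designated as last, and the next as first.
- A *complete tour* of $P(C)$ goes once around $C$, making a complete tour of each child branch on reaching its gateway. It uses every link of $P(C)$ once.

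The *critical utilization* $U^*(G)$ is the supremum of the values $U$ such that every network on $G$ with equal link rates and utilization at most $U$ is stable. Clearly $U^*(G)\le1$.

A sub-route *wraps* at $C$ if it contains the last link of $C$ followed immediately by another link of $P(C)$. It is *straight* if it wraps nowhere.

A route that wraps at $C$ lies entirely in $P(C)$. Indeed, if $C$ is not the root, entering or leaving $P(C)$ would repeat the first or the last link of $C$. Thus a route can wrap only at the highest ring it uses, and only once. Every route is therefore a concatenation of at most two straight sub-routes.

## IV. Conventional Analysis Methods and Limitations

### A. Fixed-Point Methods

Time stopping [3], PMOC [1] and Bouillard's decomposition into trees [5] bound unknown bursts in terms of one another. They give sufficient conditions for a given instance. For a regular ring with routes of $H$ hops, the PMOC limit conjectured in [1] is $H/(2(H-1))$, which tends to $1/2$. The failure of such a condition does not establish instability.

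### B. Backlog-Based Methods

Tassiulas and Georgiadis [4] proved that every work-conserving policy stabilizes one ring. Their result was extended in [2], and Bouillard [5] proved it for strict service curves. This is the case $d=1$ of our stability condition.

### C. Discussion

In general topologies, stability is known below utilization $1/(H-1)$ for FIFO [6], and at rate $1/(H+1)$ for greedy packet protocols [7]. Both guarantees vanish as the rings grow. General networks can be unstable at arbitrarily low load [11].

In adversarial queueing, the adversary chooses each packet's route. The ring is stable at all rates below one in that model [8], and the graphs with this property have been characterized [9]. Other structural bounds appear in [10]. To our knowledge, none of this work gives the threshold of a hierarchy of rings, or a positive guarantee for one that is independent of its size.

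We borrow three ideas. Summing service guarantees over successive backlogged periods comes from [1], [4], [12]. Alternating exact and instantaneous service is the usual way to build worst cases [5], [13]. Passing a growing backlog between two halves of a network goes back to examples such as [14].

## V. Paying Multiplexing Once per Level

### A. Illustrative Example

Take a backbone and many peripheral rings, all of rate $R$. Split a backbone load of about $UR$ into many small flows, and let each wait in a different peripheral ring. Each of these rings has room for local traffic of rate almost $UR$. An additional stream of rate about $(1-U)R$ keeps it saturated.

One stream can do this for all these rings at once, by passing through each of them. It can be supplied by releasing the stock of the oldest backbone flow. The backbone flows then lose data at rate about $(1-U)R$ and gain it at rate about $UR$. This suggests a threshold of $1/2$, which we now prove and extend to every depth.

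### B. Service Guarantee for a Branch

A *visit* of a set of links $P$ is a maximal sub-route contained in $P$. It is *entering* if its route has an earlier link, and *leaving* if its route has a later link. Put

$$X_v(s,t)=1_{\{v\text{ entering}\}}\big(A_v(t)-A_v(s)\big)-1_{\{v\text{ leaving}\}}\big(A_v(t)-D_v(t)\big).$$

**Definition 1.** A branch $P$ is *$(c,B)$-served* if, in every admissible trajectory and for every $t$, there is $s\le t$ such that:

(a) every straight sub-route in $P$ is flushed over $[s,t]$;

(b) $\sum_v X_v(s,t)\ge c(t-s)-B$, where the sum is over the visits of $P$.

Routes contained in $P$ do not appear in (b). We apply the same definition to a single link, with the convention that all its visits are both entering and leaving. By (1), link $j$ is $(R^j,R^jT^j)$-served.

The *elements* $e_1,\dots,e_m$ of a ring $C$ are its links and its child branches, in ring order. Each child branch comes just after its feeder, and $e_m$ is the last link of $C$. Let $w_p$ be the load of $e_p$ if $e_p$ is a link, and the load of its feeder otherwise. Let $\sigma(C)$ be the total burst of the flows that start in $P(C)$ and use a link of $C$. Finally, let $r\ge\max_j r^j$.

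**Lemma 2 (Reduction of a Ring).** *Suppose that each element $e_p$ is $(c_p,B_p)$-served, and that $B=\sum_pB_p+2\sigma(C)>0$. Then, for every $\eta>0$, the branch $P(C)$ is*

$$\Big(\min_p(c_p-w_p)-\eta,\ \ (1+r/\eta)B\Big)\text{-served}.$$

The proof is in Appendix A. The rate lost in this reduction does not depend on the number of children.

### C. Computation of the Delay Upper Bound

**Theorem 1 (Delay Bound under Arbitrary Multiplexing).** *Consider a network of depth at most $d$. Suppose that, for some $\delta>0$, every link $j$ satisfies*

$$r^j+\sum_{C\ne\text{root}:\ j\in P(C)}r^{a(C)}\ \le\ R^j-\delta. \tag{2}$$

*Put $B_0=\sum_jR^jT^j+2d\sum_i\sigma_i$. For every $0<\eta<\delta/d$, the end-to-end delay of every flow is at most*

$$\frac{2(1+r/\eta)^d\,B_0}{\delta-d\eta}. \tag{3}$$

*Proof.* We may assume that all latencies are positive, since increasing them preserves admissibility and (3) is continuous in them.

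Apply Lemma 2 from the leaves to the root. Along the way up from link $j$, the rate loses the left side of (2) and at most $d\eta$. Each constant is multiplied by $1+r/\eta$ at most $d$ times, and each burst occurs in at most $d$ of the terms $\sigma(C)$. Hence the whole network is $(\delta-d\eta,(1+r/\eta)^dB_0)$-served.

No visit enters or leaves the whole network, so (b) gives

$$t-s\le L:=\frac{(1+r/\eta)^dB_0}{\delta-d\eta}.$$

By (a), every straight sub-route is flushed over every interval of length $L$. Every route is thus flushed over every interval of length $2L$. ∎

The theorem covers FIFO and fixed-priority multiplexing as special cases.

*As an example, [1] evaluates a two-level network with 12 rings, 48 sources and 1 Gb/s links, and reports that PMOC diverges above 4 Mb/s per flow. With 48 flows of rate $\rho$, every link load is at most $48\rho$. Condition (2) therefore holds for all $\rho\le10.4$ Mb/s, whatever the routes. We do not claim that (3) is numerically smaller than PMOC at low load.*

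### D. Tightness Analysis

**Theorem 2 (Dimensioning by Levels).** *Fix positive numbers $R_1,\dots,R_d$ and $r_1,\dots,r_d$. Consider all networks of depth at most $d$ whose level-$\ell$ links have rate $R_\ell$ and load at most $r_\ell$.*

*(i) If $r_1+\dots+r_\ell<R_\ell$ for every $\ell$, all of them are stable.*

*(ii) If $r_1+\dots+r_\ell>R_\ell$ for some $\ell$, one of them is unstable for every choice of bursts and latencies.*

Part (i) follows from Theorem 1. Part (ii) is proved in Appendix B.

### E. Special Case: Equal Link Rates

**Corollary 1 (Critical Utilization at Depth $d$).** *The infimum of $U^*(G)$ over topologies of depth at most $d$ is exactly $1/d$. If all links have rate $R$ and the utilization is at most $U<1/d$, every delay is at most*

$$\frac{2(d+1)(1+U)^d}{(1-dU)^{d+1}}\Big(\sum_jT^j+\frac{2d}{R}\sum_i\sigma_i\Big).$$

*Proof.* In Theorem 1, take $r=UR$, $\delta=(1-dU)R$ and $\eta=\delta/(d+1)$. For $U>1/d$, apply Theorem 2(ii) with $R_\ell=R$ and $r_\ell=UR$. ∎

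***On one ring, a limit of 50% is a weakness of the analysis. On two-level networks with unrestricted routes, no analysis can guarantee more than 50% for the whole class.***

## VI. Generalization to Arbitrary Trees of Rings

Depth gives the worst case of a class, but it can misjudge a particular topology such as a long chain. In this section all links have rate $R$, the utilization is at most $U$, and $r=UR$.

### A. Extended System Model

Choose a subtree of rings containing the root, called the *core*. A branch $P(C)$ is *pendant* if $C$ is outside the core and its parent is inside. A *region* is either a pendant branch, or a subtree of the core together with the pendant branches attached to it.

Cut each route, once and for all, into consecutive *legs*, so that no leg crosses a gateway between two core rings twice. Let $\kappa(v)$ be the number of legs that meet the sub-route $v$. A visit is *external* if it is not a whole route.

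**Definition 2.** A region $P$ *has rate $c$* if there is a finite $B$ with the following property. For every admissible trajectory, every $t$, and every gateway $g$ joining $P$ to the rest of the network, there is $s\le t$ such that:

(a) all external visits of $P$, and all one-link sub-routes in $P$, are flushed over $[s,t]$;

(b) summing over the external visits of $P$,

$$\sum_v\Big[\kappa(v)\big(A_v(t)-A_v(s)\big)-1_{\{v\text{ leaves through }g\}}\big(A_v(t)-D_v(t)\big)\Big]\ge c(t-s)-B. \tag{4}$$

For the whole network, the same is required without $g$, and the sum is empty. If the whole network has a rate $c>0$, every link delay is therefore at most $B/c$, and the network is stable.

A $(c,B)$-served pendant branch has rate $c$. Indeed, its external visits are straight, and each term of (4) is at least the corresponding $X_v$.

### B. Service Guarantee for a Region

The next lemma lets us remove any core ring of a region, rather than only its highest ring.

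**Lemma 3 (Reduction at an Arbitrary Ring).** *Let $C$ be a core ring of a region $P$. Suppose that all the regions obtained by removing $C$ from $P$ have rate $c\le R$, and that every route contained in $P$ has at most $\kappa$ legs. Then $P$ has every rate smaller than $c-2\kappa r$.*

The proof is in Appendix C. The converse rests on a different mechanism from that of Theorem 2. A long branch can recapture most of a stream that passes through it, so the same data can be used again in the next branch.

**Lemma 4 (Instability from Long Branches).** *Suppose that $G$ has at least $2m$ rings of height exactly $L+1$, where $m,L\ge1$. If $0<u<1$ and*

$$um\big(1-m(1-u)^L\big)>1, \tag{5}$$

*then $U^*(G)\le3u$.*

The proof is in Appendix D.

### C. Critical Utilization of a Given Topology

Let $n_k$ be the number of rings of height exactly $k$, and define

$$h=\max\{k:\ n_k\ge k\}.$$

Rings of equal height have disjoint branches. Also $n_1\ge n_2\ge\cdots$, so $h^2\le N$.

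**Theorem 3 (Arbitrary Topologies).** *For every topology with $N$ rings and every choice of root,*

$$U^*(G)\ \ge\ \frac1{5h+9\log_2 2N}.$$

*If $h\ge2$, then also*

$$U^*(G)\ \le\ \frac{3(4+\ln h)}{h-1}.$$

*Proof.* For the upper bound, take $m=\lfloor h/2\rfloor$, $L=h-1$ and $u=(4+\ln h)/(h-1)$. The claim is trivial if $u\ge1$. Otherwise $m(1-u)^L\le1/2$ and $um>2$, so Lemma 4 applies.

For the lower bound, let the core consist of the rings of height greater than $h$. If there are none, Corollary 1 suffices. Otherwise, by repeated use of Lemma 2, every pendant branch has every rate smaller than $R-hr$.

At most $n_{h+1}\le h$ core rings have no child in the core. As an unrooted tree, the core thus has at most $h+1$ leaves. Give each core ring $C$ the weight $[\deg C-2]^++1/N$, with degrees taken in the core. A tree with at least two vertices has $2+\sum[\deg-2]^+$ leaves, so the total weight is at most $h$.

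Remove a weighted centroid, that is, a ring whose removal leaves components of at most half the weight, and repeat in each component. A subtree at recursion depth $k\ge0$ has weight at most $h2^{-k}$, and hence at most $h2^{-k}+2$ leaves. Its weight is at least $1/N$, so $k\le\log_2(hN)$.

The core gateways crossed by a route define a walk in the core. This walk uses each edge at most once in each direction, because the route repeats no link. Cut the route wherever the walk immediately reverses its previous step. The resulting parts are legs, since a walk in a tree without reversals repeats no edge.

Each reversal uses up both traversals of an edge, so it occurs at its own leaf of the subtree spanned by the walk. A route contained in a region at recursion depth $k$ therefore has at most $h2^{-k}+3$ legs.

Apply Lemma 3 from the bottom of the recursion to the top. Apart from an arbitrarily small amount, the total rate lost is at most

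$$hr+2r\sum_{0\le k\le\log_2(hN)}(h2^{-k}+3)\ \le\ r\,(5h+9\log_22N),$$

where we used $h\le\sqrt N$. If $U(5h+9\log_22N)<1$, the whole network has a positive rate. ∎

For example, a chain of $N$ rings rooted at one end has $h=1$. Its critical utilization is at least of order $1/\log N$, although its depth is of order $N$ for every root.

**Corollary 2 (Worst Topologies with $N$ Rings).** *As $N\to\infty$, the infimum of $U^*(G)$ over topologies with $N$ rings is $\Omega(1/\sqrt N)$ and $O(\sqrt{(\log N)/N})$.*

*Proof.* The first bound follows from $h\le\sqrt N$. For the second, let $m\ge4$, $u=3/m$ and $L=\lceil(m/3)\ln2m\rceil$. Then (5) holds. Attach $2m$ chains of $L+1$ rings to a root, with $m$ as large as $N$ permits, and attach any remaining rings to the root. This gives $m=\Theta(\sqrt{N/\log N})$ and $U^*(G)\le9/m$. ∎

## VII. Case Study: Direct Routes

The examples above use flows that enter a branch and come back out. In [1], an inter-ring flow instead goes from its source ring, through the backbone, to its destination ring. Such routes are direct.

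**Theorem 4 (Direct Routes).** *Consider networks in which all routes are direct.*

*(i) With equal link rates, every network of $N$ rings and depth $d$ is stable if its utilization is below $\max\{1/d,\ 1/(2\log_22N)\}$.*

*(ii) There is an unstable two-level network with equal link rates and utilization at most $0.9$.*

*(iii) For every $U>0$, there is an unstable two-level network with unequal link rates and utilization at most $U$.*

*Proof of (i).* The bound $1/d$ is Corollary 1. For the other bound, let the core be the whole tree, so that each route is a single leg. Remove centroids with unit weights. There are at most $\log_22N$ levels of recursion, and by Lemma 3 each loses $2r$ plus an arbitrarily small amount. ∎

Parts (ii) and (iii) are proved in Appendix E.

***With equal rates, forbidding detours raises the guaranteed utilization from about $1/\sqrt N$ to at least order $1/\log N$. With unequal rates, no fixed utilization limit protects all networks, while condition (2) remains sufficient.***

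## VIII. Conclusion

Under arbitrary multiplexing, with equal rates and unrestricted routes, the critical utilization of $d$-level ring networks is exactly $1/d$. For a given tree of rings it is $1/h$, up to factors logarithmic in the number of rings. Neither stability guarantee depends on the numbers of nodes, flows or hops.

We have not determined the exact threshold of two-level equal-rate networks with direct routes, which lies between $1/2$ and $0.9$. We also do not know whether the logarithmic terms in Theorem 3 are necessary. Our unstable trajectories use arbitrary multiplexing and service above the guaranteed rate, so higher thresholds may hold under FIFO or with maximum service curves.

## Appendix A. Proof of Lemma 2

**Laps.** Extend $e_p,c_p,w_p$ periodically to all integers $p$. Put $t_0=t$. For $p=0,-1,-2,\dots$, let $t_{p-1}$ be the time that Definition 1 provides for $e_p$ at time $t_p$, and put $I_p=[t_{p-1},t_p]$.

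Lap $n\ge1$ consists of the indices $-nm<p\le-(n-1)m$. Let $\Delta_n$ be its duration, and put $\theta=B/\eta$. Since $\sum_n\Delta_n\le t$, there is a least $n\ge1$ with $\Delta_{n+1}\le\theta$. Put $s=t_{-nm}$. Laps $2,\dots,n$ are longer than $\theta$, so

$$(n-1)B\le\eta(t-s). \tag{6}$$

A straight sub-route in $P(C)$ meets the elements in increasing order and is straight in each of them. It is therefore flushed over any lap, which proves (a).

For (b), add the inequalities of the elements over laps $1,\dots,n$. We bound their left sides by grouping the terms according to the visits $v$ of $P(C)$. A visit that uses no link of $C$ is a whole route inside one child branch, and contributes nothing.

**Copies.** Any other visit splits as $v=v_1\cdots v_q$ into visits of elements. These follow the cyclic order, and only branches can be skipped.

A *copy* of $v$ is a sequence $p_1<\dots<p_q$ such that $v_l$ lies in $e_{p_l}$, and each $p_{l+1}$ is the first suitable index after $p_l$. The copies are shifts of one another by multiples of $m$. Each term of our sum belongs to exactly one copy.

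For a copy, write $I_{p_l}=[\underline t_l,\overline t_l]$ and $X_{v_l}(\underline t_l,\overline t_l)=\mathrm{out}_l-\mathrm{in}_l$, where

$$\mathrm{out}_l=\begin{cases}D_{v_l}(\overline t_l)&v_l\text{ leaving},\\A_{v_l}(\overline t_l)&\text{otherwise},\end{cases}\qquad \mathrm{in}_l=\begin{cases}A_{v_l}(\underline t_l)&v_l\text{ entering},\\A_{v_l}(\overline t_l)&\text{otherwise}.\end{cases}$$

For $l<q$, the visit $v_l$ is leaving, $v_{l+1}$ is entering, and $D_{v_l}=A_{v_{l+1}}$. Hence

$$\mathrm{out}_l\le\mathrm{in}_{l+1}. \tag{7}$$

Consecutive terms of a copy thus sum to at most the last "out" minus the first "in".

**Case 1: $v$ enters $P(C)$.** Then $v$ does not wrap, and has one copy in each lap. In a lap $[s',t']$, this copy contributes at most $A_v(t')-A_v(s')$. If $v$ is leaving, it contributes at most $D_v(t')-A_v(s')$. We use the latter bound, when it applies, in lap $1$, and the former elsewhere. The total is at most $X_v(s,t)$.

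**Case 2: $v$ starts at the source of its flow $i$.** Consider a copy whose first index lies in laps $1,\dots,n$, and discard its positive indices, if any. Put $\tau=\underline t_1$ if $v_1$ lies in a link element, and $\tau=\overline t_1$ if it lies in a branch. In both cases $\mathrm{in}_1=A_v(\tau)$. Let $\tau'$ be the end of the last retained interval. By (7), the copy contributes at most

$$A_v(\tau')-A_v(\tau)\le\sigma_i+\rho_i(\tau'-\tau).$$

We charge the rate $\rho_i$ to each index from $p_1$ to the last retained one, omitting $p_1$ if it is a branch index. These intervals make up $[\tau,\tau']$.

If $v$ is leaving, its copy in lap $1$ ends with $\mathrm{out}_q=D_v(t)$. Its bound then contains the additional term $D_v(t)-A_v(t)=X_v(s,t)$. If $v$ is not leaving, $X_v(s,t)=0$.

If $v$ wraps at $C$, one more copy contributes, namely the one starting in lap $n+1$. The part of $v$ before the wrap is straight, so it is flushed over that lap. The first retained "in" is therefore at least $A_v(s-\Delta_{n+1})$. This copy contributes at most

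$$\sigma_i+\rho_i\theta+\rho_i(\overline t_q-s),$$

and we charge $\rho_i$ to the indices $-nm<p\le p_q$. All flows wrapping at $C$ use its last link, so their terms $\rho_i\theta$ total at most $r\theta$.

**Summation.** A copy charged at a link index $p$ uses that link at index $p$. A copy charged at a branch index $p$ uses its feeder at index $p-1$. Since routes repeat no link, the total rate charged at $p$ is at most $w_p$. The bursts total at most $(n+1)\sigma(C)\le2n\sigma(C)$. Therefore

$$\sum_vX_v(s,t)\ \ge\ \sum_{-nm<p\le0}(c_p-w_p)|I_p|-nB-r\theta.$$

Together with (6) and $\theta=B/\eta$, this proves (b). ∎

## Appendix B. Proof of Theorem 2(ii)

If the inequality holds for $\ell=1$, one overloaded link suffices. Otherwise, rename $\ell$ as $d\ge2$.

**Parameters.** Choose $0<\xi<1$ with $\xi(r_1+\dots+r_d)>R_d$, and put

$$\varphi=[R_d-\xi(r_2+\dots+r_d)]^+<\xi r_1.$$

For an integer $K\ge2$, put $\rho_\ell=\xi r_\ell/K$ for $\ell<d$, and put $\rho_d=\xi r_d$ and $\varepsilon=\sum_{\ell<d}\rho_\ell$. Take $K$ so large that

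$$\varphi+\varepsilon<\xi r_1=K\rho_1\qquad\text{and}\qquad \xi r_\ell+3\varepsilon\le r_\ell\quad\text{for all }\ell.$$

Then take $q>1$ so close to $1$ that

$$\rho_1(1-q^{-K})\ge(\varphi+\varepsilon)(q-1). \tag{8}$$

**Network.** Each ring of level $d$, called a leaf, has one link and one local flow of rate $\rho_d$.

Each ring of level $\ell<d$ has $K^2$ consecutive blocks, numbered from $1$. A block has $K+1$ children, in slots $0,\dots,K$, and comprises the feeders of these children.

Flow $i$ of this ring has rate $\rho_\ell$ and runs through blocks $i-K,\dots,i$. In a block $k<i$, it makes a complete tour of the branch in slot $i-k$. In block $i$, it makes a complete tour of all $K+1$ branches. A non-root ring has the flows $i=K+1,\dots,K^2$. On the root, blocks and flows are indexed modulo $K^2$. Since $K^2>K$, no route repeats a link.

A link of level $\ell<d$ carries at most $K+1$ flows of its own ring. Each branch is toured by at most two flows of its parent ring. At every level $\ell$, the loads are thus at most $\xi r_\ell+3\varepsilon\le r_\ell$.

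**Stages.** The root is always *active*. Its stage $k\in\mathbb Z$ is the interval $(q^k,q^{k+1}]$. During stage $k$ of an active ring, the children in its block $k$ are active. Each of them, unless it is a leaf, divides this interval into $K^2$ equal stages of its own.

At time $t$, all active rings of level $\ell<d$ are in the same stage $k_\ell(t)$. Within an active branch, the first active leaf in tour order moves only forward during the interval of activity.

**Trajectory.** The local flow of an active leaf emits at rate $\rho_d$ and never waits.

Flow $i$ of an active ring of level $\ell<d$ emits at rate $\rho_\ell$ during stages $i-K,\dots,i-1$. In stage $k\in\{i-K,\dots,i\}$, its stock waits at the first active leaf of the branch in slot $i-k$ of block $k$. This position moves forward along its route.

During stage $i$, the stock is released from its current position, and released data reaches the destination instantly. For $\ell\ge2$, the release rate is $K\rho_\ell$, which exactly empties the stock. For the root, it is

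$$f(t)=\varphi+\sum_{\ell=2}^{d-1}K\rho_\ell\,1_{\{k_\ell(t)\le K\}}.$$

Each indicator equals one during a fraction $1/K$ of a root stage, so $f$ has mean at most $\varphi+\varepsilon$ there. The stock of root flow $i$ is $\rho_1q^i(1-q^{-K})$, and stage $i$ lasts $q^i(q-1)$. By (8), the stock suffices. Any remainder is delivered when the stage ends. Successive uses of a root flow occupy disjoint stages, because $K^2>K$.

**Admissibility.** Consider an active leaf and its ancestor of level $\ell<d$. The data being released by flow $k_\ell(t)$ of that ancestor passes through the leaf. This flow exists unless $\ell\ge2$ and $k_\ell(t)\le K$, and in that case $f(t)$ supplies the missing rate. The output rate of the leaf is therefore at least

$$\rho_d+\varphi+\sum_{\ell=2}^{d-1}K\rho_\ell=\varphi+\xi(r_2+\dots+r_d)\ge R_d.$$

Data waits only at active leaves, so Lemma 1 applies. The root stocks tend to infinity. ∎

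## Appendix C. Proof of Lemma 3

**Laps.** Fix $t$ and $g$. The elements $e_1,\dots,e_m$ are now the links of $C$ and the regions left by its removal, in their cyclic order around $C$. If $g$ lies on $C$, choose as $e_m$ the link of $C$ that ends at $g$. Otherwise choose the region on which $g$ lies. If $P$ is the whole network, the choice is free.

Define the intervals $I_p$ and the laps as in Appendix A. For a link, use (1). For a region, use Definition 2 with its gateway on $C$. The one exception is $I_0$, where we use $g$ if it lies on the region $e_m$.

Let $B'>0$ be at least the sum of the elements' constants plus $\kappa\sum_i\sigma_i$. Given $\eta>0$, put $\theta=2B'/\eta$. Let $n\ge1$ be least with $\Delta_{n+1}+\Delta_{n+2}\le\theta$, and put $s'=t_{-nm}$ and $s=t_{-(n+2)m}$. By minimality, $(n-1)\theta\le2(t-s)$. Hence

$$s'-s\le\theta,\qquad(n+1)B'\le2B'+\eta(t-s). \tag{9}$$

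Split each visit of $P$ as $v=v_1\cdots v_q$ and define its copies as before. No link is repeated, and no two regions are consecutive elements, so $p_q-p_1\le m$. Any two consecutive laps therefore contain a whole copy. It follows that each external visit, and each of its prefixes $v_1\cdots v_l$, is flushed over $[s,s']$. One-link sub-routes are flushed over any lap. This proves (a).

For (b), add the inequalities of the elements over laps $1,\dots,n$. Split the term of $v_l$ into $\kappa(v_l)$ differences $\mathrm{out}-A_{v_l}(\underline t_l)$, one for each leg that meets $v_l$. For the last of these legs, $\mathrm{out}=D_{v_l}(\overline t_l)$ if the element is a link or if $v_l$ leaves through the gateway used in that interval. In every other case, $\mathrm{out}=A_{v_l}(\overline t_l)$.

Within a copy, successive terms of one leg satisfy (7). The exception in $I_0$ does not affect this, since no term follows $I_0$.

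**External visits.** Let a leg meet $v_a,\dots,v_b$. We claim that $p_b-p_a<m$. Otherwise $v$ begins and ends in the same region, and the leg crosses that region's gateway on $C$ twice. The region must then be pendant, which makes $v$ a whole route, a contradiction.

Thus the terms of this leg in one copy all precede its terms in the next copy. Since $A_{v_b}\le A_{v_a}$, the last "out" of one copy is at most the first "in" of the next. All the terms of the leg therefore telescope.

Their first "in" is at least $A_v(s)$, because the prefixes of $v$ are flushed over $[s,s']$. Their last "out" is at most $A_v(t)$. If $v$ leaves through $g$ and the leg is its last one, that "out" belongs to $I_0$ and equals $D_v(t)$. Summing over the legs, $v$ contributes at most its term in (4).

**Routes contained in $P$.** A route inside one of the smaller regions contributes nothing. Any other such route $v$, of a flow $i$, uses a link of $C$.

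Along a copy, each $v_l$ is flushed over its interval, so every "in" is at least $A_v(\underline t_1)$. Let $\tau'$ be the end of the copy's last retained interval. Each of its at most $\kappa$ legs then contributes at most $\sigma_i+\rho_i(\tau'-\underline t_1)$.

At most $n+1$ copies contribute, and for each of them $[\underline t_1,\tau']\subseteq[s,t]$. A copy whose index range contains a link index uses that link there. A copy whose range contains a region index uses the link just before or just after it. Each index is thus covered by copies of total rate at most $2r$. These routes contribute at most

$$2\kappa r(t-s)+(n+1)\kappa\sum_i\sigma_i.$$

**Summation.** The left side of (4) for $P$ is consequently at least

$$c(t-s')-2\kappa r(t-s)-(n+1)B'.$$

By (9), this is at least $(c-2\kappa r-\eta)(t-s)-2B'-|c|\theta$. ∎

## Appendix D. Proof of Lemma 4

**Network.** Number $2m$ branches of height $L+1$ in the order of a complete tour of $G$. In each, choose a descending path of rings $C_1,\dots,C_{L+1}$.

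For $k\le L$, let $x_k$ and $y_k$ be the first and last links of $C_k$. They are distinct, because $C_k$ has two gateways. The tour meets these links in the order

$$x_1,\dots,x_L,\ y_L,\dots,y_1.$$

Let $z_p$ be the link $y_1$ of branch $p$, and put $z_0=z_{2m}$.

For $k\le L$, a local flow goes around $C_k$ from $x_k$ to $y_k$. Two long flows $F$ and $F'$ each follow the whole closed tour of $G$ once, starting with the links $z_0$ and $z_m$ respectively. All flows have rate $uR$, so the utilization is at most $3u$.

**A half-cycle.** Start with a stock $S_1$ of $F'$ at $z_0$, and no other data. There are $m$ phases.

In phase $p$, a stock $S_p$ of $F'$ is released from $z_{p-1}$ at rate $R$, which takes time $\tau=S_p/R$. Meanwhile, $F$ emits at rate $uR$ and all its data waits at the saturated link $z_{p-1}$.

In phase $m$, the released data is delivered. In a phase $p<m$, most of it is recaptured in branch $p$, as follows. Measure time from the start of the phase, and put $\tau_k=(1-u)^k\tau$.

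- The released data passes through $x_1,\dots,x_L$ without waiting. These links are saturated throughout $(0,\tau]$.
- The local flow of $C_k$ emits during $(0,\tau_{k-1}]$ and waits at $x_k$. It is released at rate $R$ during $(\tau_k,\tau_{k-1}]$, saturating $y_k$. Since $\tau_{k-1}-\tau_k=u\tau_{k-1}$, its stock runs out exactly at $\tau_{k-1}$.
- The data of $F'$ released by time $\tau_L$ is delivered. All its data released later waits at $y_k$ during $(\tau_k,\tau_{k-1}]$, for $k=L,\dots,1$. These positions move forward along its route.

With $\lambda=(1-u)^L$, the phase ends with a stock $S_{p+1}=(1-\lambda)S_p$ at $z_p$.

After phase $m$, only $F$ has data in the network, and this data moves to $z_m$. By (5), its amount is

$$uS_1\sum_{p=0}^{m-1}(1-\lambda)^p\ \ge\ um(1-m\lambda)S_1\ >\ S_1.$$

The two long flows now exchange roles on the other half of the tour. Each half-cycle multiplies the stock by the same factor, which exceeds one. Lemma 1 gives an admissible trajectory with unbounded backlog. ∎

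## Appendix E. Proof of Theorem 4(ii) and (iii)

**Common construction.** The backbone has links $b_1,\dots,b_{2K}$ of rate $1$, forming two halves of $K$ links. Link $b_k$ is the feeder of peripheral ring $k$. For each $k$ there are two flows:

- an inbound flow of rate $\gamma$, which uses $b_k$ and then the first link of ring $k$;
- an outbound flow of rate $\beta/K$, which goes around ring $k$ from its first link, and then follows the backbone to the end of the half that does not contain $b_k$.

All these routes are direct, and the backbone loads are at most $2\beta+\gamma$.

Suppose that the outbound flows of the second half have a total stock $S$ at $b_1$. Releasing it at rate $1$ saturates $b_1,\dots,b_K$ for a time $S$. Each inbound flow of the first half meanwhile builds a stock $\gamma S$ at its backbone link, and this stock then moves into its peripheral ring.

Assume that a peripheral ring can use an inbound stock $y$ to keep its outbound flow waiting for a time $\Gamma y$, with no other data left at the end. The outbound flows of the first half then collect a total stock $\beta\gamma\Gamma S$, which moves to $b_{K+1}$. By symmetry and Lemma 1, the network is unstable if $\beta\gamma\Gamma>1$.

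**Part (ii).** Each peripheral ring has one link of rate $1$ and a local flow of rate $0.9-\gamma-\beta/K$. While the outbound flow waits, the inbound and local flows emit at their full rates and are served at total rate $1$. The inbound stock drains at rate $0.1+\beta/K$, so $\Gamma=1/(0.1+\beta/K)$.

Take $\beta=0.225$, $\gamma=0.45$ and $K=200$. All loads are at most $0.9$, and

$$\beta\gamma\Gamma=\frac{0.10125}{0.101125}>1.$$

**Part (iii).** Take $\beta=\gamma=u=\min\{U,1\}/3$ and $K=2^{L-1}$. Each peripheral ring has links $j_1,\dots,j_L$, where $j_l$ has rate $R_l=2^{1-l}$. For $2\le l\le L$, a local flow of rate $uR_l$ runs from $j_1$ to $j_l$. Every peripheral link then has utilization $2u$, and every backbone link has utilization at most $3u$.

Given an inbound stock $y$ at time $0$, put $\tau_l=(1+u)^{l-1}y$. During $(0,\tau_1]$, this stock is released at $j_1$ at rate $1$, while the outbound and local flows emit and wait there.

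For $l\ge2$, the local flow ending at $j_l$ emits until $\tau_{l-1}$. Its stock $uR_l\tau_{l-1}$ is then released at $j_l$ at rate $R_l$, which saturates that link during $(\tau_{l-1},\tau_l]$. The outbound flow and the longer local flows wait at $j_l$ during this interval.

Thus $\Gamma=(1+u)^{L-1}$, and $\beta\gamma\Gamma=u^2(1+u)^{L-1}>1$ for $L$ large enough. ∎
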